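# Exogenous Selection Is the Hardest Case: Instance-Optimal Inference on the Intercept in a Semiparametric Sample-Selection Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the intercept of a distribution-free sample-selection model can be inferred under each individual data-generating process. For bounded disturbances and known slopes, the smallest expected length of an honest confidence interval is given, up to constants, by the root of one scalar equation. This holds for every sample size, every regressor distribution and every selection mechanism. The root is largest when selection is exogenous, so that at given marginal distributions endogeneity can only help. A new estimator and confidence interval attain the optimal rates up to logarithms, with light-tailed disturbances and estimated slopes, whenever the dependence between the disturbances is monotone. They use no knowledge of that dependence or of the selection equation. For standard normal disturbances with correlation $\rho$ and a standard normal index, the rate is $n^{-1/(2+\sqrt{1-\rho^2})+o(1)}$. This is also the minimax rate of point estimation over neighbourhoods of any order of smoothness, on which no estimator linear in the outcomes improves on the exponent $1/3$.

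JEL *Classification:* C14, C24, C34

## 1 Introduction

The setting is the selection model of Heckman (1979),

$$Y^*=\theta_0+X^\top\beta_0+U,\tag{1}$$

$$D=1\{Z^\top\gamma_0\ge V\},\tag{2}$$

$$Y=DY^*,\tag{3}$$

in which only $(D,X,Y,Z)$ is observed. The pair $(U,V)$ is independent of the regressors, $E[U]=0$, and no parametric form is assumed for its distribution. The target is the intercept $\theta_0$, which is needed to compute average treatment effects and to decompose wage gaps between groups.

Chamberlain (1986) showed that $\theta_0$ is identified "at infinity". Heckman (1990) and Andrews and Schafgans (1998) accordingly average the residuals of observations whose index $W\equiv Z^\top\gamma_0$ is large, and Lewbel (2007) uses inverse density weights. The rates of such procedures depend on the tails of $W$ and $V$ (Khan and Tamer, 2010), and their limiting behaviour can change abruptly when selection becomes endogenous (Khan and Nekipelov, 2019). Goh (2018) sought an optimal rate that depends on neither feature, and proposed a locally linear regression on the rank of the index. Pan (2023) developed kernel estimators of this kind under explicit conditions on the derivatives of the selection bias.

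The question behind this work is how the best attainable accuracy depends on the tails and on the endogeneity of selection. This paper answers it separately for each data-generating process. Write $R\equiv\theta_0+U$ and $\pi(y,z)\equiv P[D=0\mid R=y,Z=z]$. For $\lambda>0$ define

$$c_\lambda(y)\equiv\inf_A\left\{E[\pi(y,Z)\mid Z\in A]+\frac{\lambda}{P[Z\in A]}\right\},\tag{4}$$

where $A$ ranges over Borel sets of positive probability. Let $r_n$ be the unique solution of

$$r=E\left[c_{1/(nr)}(R)\right].\tag{5}$$

Call a confidence interval *honest* if it has the stated coverage throughout the distribution-free model. There are three main findings.

First, for bounded $R$ and known $\beta_0$, the smallest expected length of an honest interval is of exact order $r_n$ at every distribution. This requires no smoothness or tail condition, and it remains true when (2) is replaced by an arbitrary selection mechanism. A single feasible procedure attains $r_n$ up to logarithms when (2) holds and the dependence between $U$ and $V$ is monotone.

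Second, for given distributions of $R$ and of $(D,Z)$, the quantity $r_n$ is largest under exogenous selection. The reason can be read from (4), which weighs the bias of an average over $A$ against its variance separately for each value of the outcome. Under endogeneity, the people who are hard to select may be concentrated at rare outcome values. Only those values then need an extreme threshold for the index.

Third, the gain is polynomial in standard designs. Suppose that $U$, $V$ and $W$ are standard normal and $(U,V)$ is bivariate normal with correlation $\rho$. The optimal exponent is then $1/(2+\sqrt{1-\rho^2})$, which rises from $1/3$ towards $1/2$ as $|\rho|$ increases. The same exponent is optimal for point estimation over smooth neighbourhoods of this design. On those neighbourhoods the estimators cited above, with bandwidths that do not depend on the outcomes, are limited to $1/3$.

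Several ingredients have precedents. Bounding the outcome distribution by an envelope over values of the instrument is due to Manski (2003) and Kitagawa (2008). The variance-weighted inequalities used below resemble those of Armstrong (2014). The benchmark of best expected length at a single distribution follows Low (1997) and Cai, Low and Xia (2013), and the two-point method follows Donoho and Liu (1991). D'Haultfœuille, Maurel and Zhang (2018) use endogeneity in the tails to estimate slopes. Ma, Verchand, Gao and Samworth (2026) find optimal interval lengths for a mean with missing data and no instrument, which corresponds here to a constant $Z$. The characterization (5), its attainment and its consequences for the intercept are, to my knowledge, new.

Section 2 presents the estimator and the confidence interval. Section 3 establishes optimality. Section 4 evaluates the rates in two designs, and Section 5 concludes. The proofs are in the appendix.

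## 2 The New Estimator

Take $X$ to be a subvector of the $l$-variate $Z$, padding $\gamma_0$ with zeros if necessary. Let $H_0$ be the distribution of $R$. Independence of $R$ and $Z$ implies that

$$P[D=1,\,R\in I\mid Z\in A]\le H_0(I)\tag{6}$$

for every interval $I$ and every set $A$. The estimator adds up lower confidence bounds based on (6), using a different $A$ for each $I$.

Let $\hat\beta_n$ be a preliminary estimator and put $\hat R_i\equiv Y_i-X_i^\top\hat\beta_n$. Let $e_n\ge0$ be a tolerance for the error in these residuals. A *half-space* means an open or closed half-space of $\mathbb R^l$, or $\mathbb R^l$ itself. For a half-space $A$ containing $N_A\ge1$ of the $Z_i$, set

$$\hat H_A(I)\equiv\frac1{N_A}\sum_{i:Z_i\in A}D_i\,1\left\{[\hat R_i-e_n,\hat R_i+e_n]\subset I\right\}.$$

With $\Lambda\equiv3(l+5)\log(n+1)$, define

$$s(h,N)\equiv\sqrt{\frac{h(1-h)\Lambda}{N}}+\frac\Lambda N,\qquad \ell_A(I)\equiv\min\left\{h\in[0,1]:\hat H_A(I)\le h+s(h,N_A)\right\},$$

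and let $\ell_A\equiv0$ if $N_A=0$. The estimated envelope is

$$\underline H(I)\equiv\max\sum_j\ell_{A_j}(I_j),\tag{7}$$

where the maximum is over finite families of disjoint intervals $I_j\subset I$ and half-spaces $A_j$. For fixed $l$ it can be computed in polynomial time by dynamic programming over the ordered residuals. The proposed estimator is

$$\hat\theta_n\equiv\int_0^\infty\left\{\underline H((y,\infty))-\underline H((-\infty,-y))\right\}dy.\tag{8}$$

It involves neither a bandwidth nor an estimate of $\gamma_0$.

An informative honest interval for a mean requires a tail restriction. Fix $k\in(1,\infty]$ and $M<\infty$, and suppose that $\|R\|_k\le M$, where $\|\cdot\|_k$ is the $L^k$ norm. Call a probability distribution $H$ *admissible* if it satisfies this bound and $H(I)\ge\underline H(I)$ for every interval $I$. The proposed interval is

$$\hat J_n\equiv\left\{\int y\,dH(y):H\text{ is admissible}\right\}.\tag{9}$$

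**Assumption 1.**

1. The observations are iid and satisfy (1) and (3), with $U$ independent of $Z$, $E[U]=0$ and $\|R\|_k\le M$.
2. $e_n\to0$, and the event $\mathcal B_n\equiv\{\max_i|X_i^\top(\hat\beta_n-\beta_0)|\le e_n\}$ has probability tending to one.

**Assumption 2.**

1. Equation (2) holds with $(U,V)$ independent of $Z$.
2. $W$ has a continuous distribution function. $U$ has a bounded density, and $E[e^{t|U|}]<\infty$ for some $t>0$.
3. For every $v$, the sublevel sets of $y\mapsto P[V>v\mid R=y]$ are intervals.

Let $\mathcal M_k$ be the class of distributions satisfying Assumption 1.1. It leaves the selection mechanism unrestricted. Let $\mathcal M_k^*$ be the subclass that also satisfies Assumption 2.1.

Assumption 1.2 holds with $e_n=0$ if $\beta_0$ is known. It holds with $e_n=n^{-1/2}\log^2n$ if $\hat\beta_n$ is $\sqrt n$-consistent (e.g., Newey, 2009) and $\|X\|$ has an exponential moment. Assumption 2.3 holds if $V$ is stochastically increasing or decreasing in $U$, and the direction need not be known. Section 4 shows that some restriction of this kind is needed.

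Finally, let $\bar\pi(z)\equiv P[D=0\mid Z=z]$ and

$$d_n\equiv\inf_A\left\{E[\bar\pi(Z)\mid Z\in A]+\frac1{nP[Z\in A]}\right\}.\tag{10}$$

Under (2), $d_n$ measures the share of the population that a sample of size $n$ may miss altogether. It depends only on the distribution of $(D,Z)$.

**Theorem 1.**

1. *For every $n$ and every distribution in $\mathcal M_k$,*
$$P[\theta_0\in\hat J_n]\ge1-n^{-1}-P[\mathcal B_n^c].$$
2. *Under Assumptions 1 and 2 there is a constant $C$ such that, with probability tending to one,*
$$|\hat\theta_n-\theta_0|\le C(r_n+e_n)\log^2n,$$
$$\operatorname{length}(\hat J_n)\le C(r_n+e_n)\log^2n+C(d_n\log n)^{1-1/k}.$$

One always has $r_n\ge n^{-1/2}$. With the choice of $e_n$ above, estimating the slopes therefore costs only a logarithmic factor. Coverage does not rely on Assumption 2, and in particular it survives misspecification of the selection equation.

## 3 Rate Optimality

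An interval is honest at level $1-\varepsilon$ over a class if it covers the intercept with probability at least $1-\varepsilon$ under every member of the class. This section asks how short such an interval can be under one given distribution $P$, even if it is designed with $P$ in mind. The least-squares interval is not a competitor, since it is not honest.

**Theorem 2.** *Let $P\in\mathcal M_k$, with $\|R\|_k<M$ if $k<\infty$. There is a $\kappa>0$, depending only on $(k,M,\|R\|_k)$ and equal to $1/4$ if $k=\infty$, for which the following hold for every $n$.*

1. *Every interval $J$ that is honest at level $1-\varepsilon$ over $\mathcal M_k$ satisfies*
$$P\left[\operatorname{length}(J)\ge\tfrac\kappa4E|U|\,r_n\right]\ge\tfrac34-2\varepsilon.$$
2. *If $P\in\mathcal M_k^*$, honesty over $\mathcal M_k^*$ suffices for this bound, and it also implies*
$$P\left[\operatorname{length}(J)\ge\tfrac\kappa2M\,d_n^{1-1/k}\right]\ge\tfrac34-2\varepsilon.$$

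*Both statements remain true if $\beta_0$, $\gamma_0$ and the distribution of $Z$ are known.*

Theorems 1 and 2 show that, under Assumption 2, the optimal length is $r_n+d_n^{1-1/k}$ up to logarithms, and that $\hat J_n$ attains it. For bounded $R$ the benchmark is exact, without logarithms and without Assumption 2.

**Theorem 3.** *Let $\beta_0$ be known and $0<\varepsilon\le1/8$. For every $n$ and every $P\in\mathcal M_\infty$,*

$$\frac{E|U|}{32}\,r_n\le\inf_JE_P[\operatorname{length}(J)]\le\left(7+4\log\frac2\varepsilon\right)M\,r_n,$$

*where the infimum is over intervals that are honest at level $1-\varepsilon$ over $\mathcal M_\infty$.*

The next result describes how this benchmark varies with the distribution.

**Corollary 1.**

1. *Let $R'$ be conditionally independent of $(D,Z)$ given $R$, and let $r_n'$ be the value of (5) for $(R',D,Z)$. Then $r_n\le r_n'$ for every $n$. In particular, for given distributions of $R$ and of $(D,Z)$, the value $r_n$ is largest when $R$ is independent of $(D,Z)$.*
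2. *As $n\to\infty$,*
$$r_n\to E\left[\operatorname*{ess\,inf}_z\pi(R,z)\right],\qquad nr_n^2\to E\left[\frac1{P[\pi(R,Z)=0\mid R]}\right]\in[1,\infty].$$

By part 1, the more the outcome reveals about selection, the smaller is $r_n$. The first limit in part 2 is one minus the integrated envelope of Kitagawa (2008), so the theory covers partial identification as well. For bounded nondegenerate $R$, finiteness of the second limit is necessary and sufficient for honest intervals of expected length $O(n^{-1/2})$ at $P$.

Upper bounds on $r_n$ are easy to obtain. For a measurable rule $y\mapsto A(y)$, put

$$B\equiv\int E[\pi(y,Z)\mid Z\in A(y)]\,dH_0(y),\qquad S\equiv\int\frac{dH_0(y)}{P[Z\in A(y)]}.$$

Equations (4) and (5) give $r_n\le B+S/(nr_n)$, and hence

$$r_n\le B+\sqrt{S/n}.\tag{11}$$

A constant rule gives $r_n\le d_n+d_n^{1/2}$. For $k\le2$ the term $d_n^{1-1/k}$ therefore dominates. Thus endogeneity is irrelevant to the optimal length in Theorem 1 when only a variance bound is maintained. It can matter only when more moments are assumed.

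I now turn to point estimation, in the minimax sense of Stone (1980) used by Goh (2018). The following description of the joint tail is familiar from multivariate extreme value theory (Nolde and Wadsworth, 2022).

**Assumption 3.** Assumption 2.1 holds, and for some $q\ge1$ and $\tau>0$:

1. $(U,V)$ has a positive continuous density $g_0$ with $-\log g_0(x)=G(x)+o(\|x\|^q)$ as $\|x\|\to\infty$. Here $G$ is continuous, positive away from the origin and positively homogeneous of degree $q$.
2. $-\log P[W\ge w]=\tau w^q+o(w^q)$ as $w\to\infty$.

Write $v_+\equiv\max\{v,0\}$ and $G_1(u)\equiv\min_vG(u,v)$, and define

$$a\equiv\max\left\{\tau v_+^q-G_1(u):G(u,v)\le1\right\}>0.\tag{12}$$

Fix any integer $p\ge0$ and any $\varepsilon_0\in(0,1/2]$. Let $\mathcal N$ consist of the distributions obtained by giving $(R-\theta_0,V)$ the density $g_0+\Delta$. The function $\Delta$ is required to be infinitely differentiable and to integrate to zero, with all derivatives of orders $0,\dots,p$ bounded in absolute value by $\varepsilon_0g_0$. The corresponding intercept is $\theta=\theta_0+\iint u\Delta(u,v)\,du\,dv$.

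**Theorem 4.** *Under Assumption 3, $r_n=n^{-1/(2+a)+o(1)}$. For every $\iota>0$ and every estimator sequence $\theta_n$,*

$$\liminf_{n\to\infty}\sup_{P\in\mathcal N}P\left[|\theta_n-\theta|>n^{-1/(2+a)-\iota}\right]\ge\tfrac12,$$

*even if $\beta_0$ and $\gamma_0$ are known. If Assumption 1.2 holds uniformly over $\mathcal N$ with $e_n\le n^{-1/2+o(1)}$, then*

$$\lim_{n\to\infty}\sup_{P\in\mathcal N}P\left[|\hat\theta_n-\theta|>n^{-1/(2+a)+\iota}\right]=0.$$

The optimal exponent $1/(2+a)$ does not involve the smoothness order $p$. It is determined by the tail of the index and the shape of the set $\{G\le1\}$.

## 4 Rates in Two Designs

**Normal disturbances.** The first simulation design of Goh (2018) has $(U,V)$ standard bivariate normal with correlation $\rho\in(-1,1)$, and $W\sim N(0,\alpha)$. Let $\Sigma$ be the covariance matrix of $(U,V)$. Then $G(x)=x^\top\Sigma^{-1}x/2$, $G_1(u)=u^2/2$ and $\tau=1/(2\alpha)$. The maximum in (12) is the larger eigenvalue of $\Sigma\operatorname{diag}(-1,1/\alpha)$, namely

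$$a=\frac{1-\alpha+\sqrt{(1-\alpha)^2+4\alpha(1-\rho^2)}}{2\alpha}.\tag{13}$$

This equals $1/\alpha$ at $\rho=0$ and decreases strictly in $\rho^2$. Table 1 evaluates the formula on Goh's grid.

**Table 1.** Optimal exponent $1/(2+a)$ in the normal design.

| $\rho$ | $\alpha=2.00$ | $\alpha=1.50$ | $\alpha=1.25$ | $\alpha=1.00$ |
|---|---|---|---|---|
| 0 | .400 | .375 | .357 | .333 |
| .25 | .403 | .379 | .361 | .337 |
| .50 | .415 | .391 | .373 | .349 |
| .75 | .439 | .417 | .400 | .376 |
| .95 | .480 | .468 | .455 | .432 |

Take $\beta_0$ as known, and call an estimator *linear* if it has the form $b_0+\sum_ib_iD_iR_i$, with coefficients that depend only on $(D_j,Z_j)_{j\le n}$. This includes trimmed averages, inverse density-weighted averages and local polynomial regressions on the index or its rank, provided their tuning does not use the outcomes. Such estimators cannot improve on the first row of Table 1.

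**Proposition 1.** *In the normal design, for every $\rho$, every $\iota>0$ and every sequence of linear estimators,*

$$\liminf_{n\to\infty}\sup_{P\in\mathcal N}P\left[|\theta_n-\theta|>n^{-\alpha/(2\alpha+1)-\iota}\right]>0.$$

These results also qualify the claim in Goh (2018, Theorem 3) that smooth densities make the rate $n^{-p/(2p+1)}$, $p\ge2$, uniformly achievable. Every member of $\mathcal N$ has an infinitely differentiable density. Yet for $\alpha=1$ and $\rho^2<3/4$, no estimator attains $n^{-2/5}$ on $\mathcal N$.

Goh's argument needs $m(t)\equiv E[DR\mid\Phi(W)=t]$ to have bounded derivatives near $t=1$, where $\Phi$ is the standard normal distribution function. In this design $m'(t)=\theta_0+\rho\Phi^{-1}(t)$, which is unbounded when $\rho\neq0$. Boundedness is therefore a separate assumption.

**Logistic selection.** Let $V$ and $W/\alpha$ be standard logistic, with $\alpha>1$. Let $U=\rho V+\epsilon$, where $\epsilon$ is an independent centred normal variable. Assumption 2 holds, because the normal location family has monotone likelihood ratios.

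If $\rho=0$, then $P[\bar\pi(Z)\le c]\asymp c^{1/\alpha}$ as $c\to0$, and (A.1) below gives $r_n\asymp n^{-\alpha/(2\alpha+1)}$.

If $\rho\ne0$, apply (11) with $A(y)=\{z:z^\top\gamma_0\ge(y-\theta_0)/\rho+x_n\}$ and $x_n=C\sqrt{\log n}$. For large $C$,

$$B\le P[\epsilon/\rho<-x_n]\le n^{-1},\qquad S=1+e^{x_n/\alpha}E\left[e^{U/(\rho\alpha)}\right]=n^{o(1)}.$$

Hence $r_n=n^{-1/2+o(1)}$. In this design any fixed amount of endogeneity restores the parametric exponent, and $\hat\theta_n$ attains it.

The same selection equation shows why Theorem 1 restricts the dependence while Theorem 3 does not. No single interval attains $r_n$ at all distributions at once.

**Proposition 2.** *Let $M\ge1$ and $\alpha>1$. There are constants $c,C>0$ with the following property. For every $n$ and every interval $J$ that is honest at level $7/8$ over $\mathcal M_\infty^*$, some $P\in\mathcal M_\infty^*$ has $r_n\le Cn^{-1/2}$ and*

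$$P\left[\operatorname{length}(J)\ge cn^{-\alpha/(2\alpha+1)}\right]\ge\tfrac14.$$

## 5 Conclusion

The accuracy attainable for the intercept of a sample-selection model is governed by the root $r_n$ of equation (5). This root depends on the tails of the selection variables and on the endogeneity of selection, and it is largest when selection is exogenous. Estimators linear in the outcomes forgo the gain from endogeneity, which is polynomial in the normal design. The envelope estimator obtains that gain without modelling the dependence.

The upper bounds use full independence between $U$ and $Z$, and are not claimed under mean independence alone. I have not determined which logarithmic factors in Theorem 1 are necessary, nor the benchmark at heavy-tailed distributions. The critical value $\Lambda$ is conservative, so a practical implementation would need a sharper calibration.

## A Appendix

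### A.1 Properties of $r_n$ and proof of Corollary 1

Fix $y$. For $c\ge0$, the function $c\mapsto E[(c-\pi(y,Z))_+]$ is continuous, lies between $c-1$ and $c$, and is strictly increasing where it is positive. It therefore equals $\lambda$ at a unique $c\in[\lambda,1+\lambda]$, and this root is continuous and increasing in $\lambda$.

At the root, $E[(c-\pi(y,Z))1\{Z\in A\}]\le\lambda$ for every $A$, with equality for $A=\{z:\pi(y,z)<c\}$. Dividing by $P[Z\in A]$ identifies the root with the infimum in (4). Thus

$$E[(c_\lambda(y)-\pi(y,Z))_+]=\lambda,\qquad\lambda\le c_\lambda(y)\le1+\lambda.\tag{A.1}$$

In the same way, the infimum in (10) is attained by $\{z:\bar\pi(z)<d_n\}$, and

$$E[(d_n-\bar\pi(Z))_+]=n^{-1},\qquad n^{-1}\le d_n\le2.\tag{A.2}$$

The right side of (5) is continuous and decreasing in $r$, and it diverges as $r\to0$. Hence $r_n$ exists and is unique.

From now on write $\lambda\equiv1/(nr_n)$ and $c\equiv c_\lambda$. By (A.1),

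$$\frac1{2n}\le\lambda\le n^{-1/2}\le r_n\le2,\qquad c\le2,$$

and, since $R$ and $Z$ are independent,

$$E\left[c(R)\,(c(R)-\pi(R,Z))_+\right]=\lambda r_n=n^{-1}.\tag{A.3}$$

If $\pi(y,\cdot)\ge x$ outside a set of probability $t$, then

$$c(y)\ge\min\{x,\lambda/t\},\tag{A.4}$$

because $c(y)\le x$ and (A.1) together imply $\lambda\le c(y)t$.

*Proof of Corollary 1.* The non-selection probability associated with $R'$ is $E[\pi(R,z)\mid R'=y']$. For each $A$ and each value of the penalty, the expression in braces in (4) for $R'$ is therefore the conditional mean of the corresponding expression for $R$. Taking infima gives $c'_\lambda(y')\ge E[c_\lambda(R)\mid R'=y']$ for all penalties $\lambda$. The right side of (5) is thus at least as large for $R'$, and so is its root. For the last assertion of part 1, let $R'$ be an independent copy of $R$.

For part 2, note that $\lambda\to0$. As $\lambda\downarrow0$, (A.1) shows that $c_\lambda(y)$ decreases to $\operatorname{ess\,inf}_z\pi(y,z)$. It also shows that

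$$\lambda/c_\lambda(y)=E\left[(1-\pi(y,Z)/c_\lambda(y))_+\right]$$

decreases to $P[\pi(y,Z)=0]$. Since $r_n=E[c_\lambda(R)]$ and $nr_n^2=E[c_\lambda(R)/\lambda]$, the two limits follow by dominated and monotone convergence. ∎

### A.2 Proof of Theorem 1

Put $x\equiv\Lambda/3>4$. Bernstein's inequality states that a binomial proportion $\hat h$, based on $N$ trials with mean $h$, satisfies

$$|\hat h-h|\le\sqrt{2h(1-h)x/N}+2x/(3N)\tag{A.5}$$

with probability at least $1-2e^{-x}$. This bound implies $\hat h\le2h+\Lambda/N$. Let $H_A$ be the empirical distribution of the latent values $\{R_i:Z_i\in A\}$.

**Lemma 1.** *With probability at least $1-1/n$, the inequality $|H_A(I)-H_0(I)|\le s(H_0(I),N_A)$ holds for all intervals $I$ and all half-spaces $A$ with $N_A\ge1$.*

*Proof.* Condition on the $Z_i$. The $R_i$ remain iid with distribution $H_0$. By Sauer's lemma, half-spaces pick out at most $(n+1)^{l+1}$ subsets of the sample.

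Write $R_i=H_0^{-1}(\xi_i)$ with $\xi_i$ uniform, so that $R_i\in I$ exactly when $\xi_i$ lies in a certain interval. That interval is bracketed by two intervals with endpoints in $\{0,1/n,\dots,1\}$, the inner one possibly empty, whose lengths are within $2/n$ of $h\equiv H_0(I)$.

Apply (A.5) to all these grid intervals and all the subsets. The total failure probability is at most $2(n+1)^{l+3}e^{-x}\le1/n$. Outside the failure event,

$$|H_A(I)-h|\le\sqrt{\frac{2h(1-h)x}{N_A}}+\frac{2\sqrt x+2x/3+2}{N_A}\le s(h,N_A).\qquad∎$$

On $\mathcal B_n$ we have $\hat H_A(I)\le H_A(I)$. On the event of Lemma 1 it follows that $\ell_A(I)\le H_0(I)$, and hence that $\underline H\le H_0$. Thus $H_0$ is admissible, which proves part 1 of the theorem.

**Lemma 2.** *Let $H_0$ have a density bounded by $\bar f$. Let $y\mapsto A(y)$ take half-spaces as values and be constant on each of $K\le n$ intervals that partition $\mathbb R$. With $B$ and $S$ as in (11), put*

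$$\eta\equiv2B+9\sqrt{K\Lambda S/n}+4K\bar fe_n.$$

*With probability at least $1-3/n-P[\mathcal B_n^c]$, we have $0\le H_0(I)-\underline H(I)\le\eta$ for all intervals $I$, and*

$$|\hat\theta_n-\theta_0|\le\int_0^\infty\min\{\eta,P[|R|>y]\}\,dy.\tag{A.6}$$

*Proof.* Let $A(y)=A_j$ on $I_j$. Write

$$h_j=H_0(I_j),\qquad t_j=P[Z\in A_j],\qquad m_j=P[D=0,R\in I_j\mid Z\in A_j],$$

so that $B=\sum_jm_j$ and $S=\sum_jh_j/t_j$. Work on the intersection of $\mathcal B_n$ with the event of Lemma 1. I claim that, outside a further event of probability at most $2K/n^2$, every interval $I\subset I_j$ satisfies

$$H_0(I)-\ell_{A_j}(I)\le2m_j+9\sqrt{\frac{h_j\Lambda}{nt_j}}+4\bar fe_n.\tag{A.7}$$

If $nt_jh_j\le\Lambda$, the square root is at least $h_j$, and (A.7) is immediate.

Otherwise $nt_j>\Lambda$. Chernoff's bound gives $N\equiv N_{A_j}\ge nt_j/2$, except with probability $e^{-\Lambda/8}\le n^{-2}$. Let $\hat m_j$ be the proportion of observations in $A_j$ with $D_i=0$ and $R_i\in I_j$. By (A.5), $\hat m_j\le2m_j+\Lambda/N$, except with probability $n^{-2}$.

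Let $I^-\equiv\{y:[y-2e_n,y+2e_n]\subset I\}$. Then

$$\hat H_{A_j}(I)\ge H_{A_j}(I^-)-\hat m_j\ge H_0(I)-4\bar fe_n-2m_j-\sqrt{h_j\Lambda/N}-2\Lambda/N.$$

Since $\ell_{A_j}(I)\le h_j$, the definition of $\ell_{A_j}$ gives

$$\hat H_{A_j}(I)\le\ell_{A_j}(I)+\sqrt{h_j\Lambda/N}+\Lambda/N.$$

Combining these bounds with $N\ge nt_j/2$ and $\Lambda/(nt_j)<h_j$ proves (A.7).

For a general interval $I$, sum (A.7) over the pieces $I\cap I_j$ and apply the Cauchy–Schwarz inequality. This gives $H_0(I)-\underline H(I)\le\eta$.

Finally, $\theta_0$ equals (8) with $H_0$ in place of $\underline H$. The two integrands differ by the difference of two nonnegative terms, each at most $\min\{\eta,P[|R|>y]\}$. This proves (A.6). ∎

**Lemma 3.** *Under Assumption 2 there is a rule of the form used in Lemma 2 with $K\le2\lceil\log_2(2n)\rceil$, $B\le2r_n$ and $S\le2nr_n^2$.*

*Proof.* For $j\ge1$ choose $w_j$ with $P[W\ge w_j]=2^{-j}$. Put

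$$A_j\equiv\{z:z^\top\gamma_0\ge w_j\},\qquad E_j\equiv\{y:P[V>w_j\mid R=y]\le\lambda2^j\}.$$

The $E_j$ are increasing intervals. Since $\lambda\ge1/(2n)$, we have $E_j=\mathbb R$ for $j=\lceil\log_2(2n)\rceil$. Let $j(y)$ be the first index with $y\in E_j$, and set $A(y)=A_{j(y)}$. Each set $E_j\setminus E_{j-1}$ consists of at most two intervals, which gives the bound on $K$.

Next, $\lambda2^{j(y)}\le2c(y)$. If $j(y)=1$, this follows from (A.1). If $j=j(y)>1$, then $\pi(y,\cdot)>\lambda2^{j-1}$ outside $A_{j-1}$, so it follows from (A.4).

Both $E[\pi(y,Z)\mid Z\in A(y)]$ and $\lambda/P[Z\in A(y)]$ are at most $\lambda2^{j(y)}$. Integrating gives $B\le2r_n$ and $\lambda S\le2r_n$. ∎

Lemmas 2 and 3 give $\eta\le C(r_n+e_n)\log n$. Choose $L=C\log n$ large enough that $P[|R|>L-1]$ and $\int_L^\infty P[|R|>y]\,dy$ are both at most $1/n$. Then (A.6) is at most $L\eta+1/n$, which proves the bound for $\hat\theta_n$.

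For the interval, take $A=\{z:\bar\pi(z)<d_n\}$. This is a half-space by (2). Put $t=P[Z\in A]$ and $h=1-\ell_A([-L,L])$. I claim that $h\le C\Lambda d_n$ with probability tending to one.

If $nt\le\Lambda$, this holds because $d_n\ge1/(nt)$. Otherwise, with probability tending to one, $\Lambda/N_A\le2\Lambda/(nt)\le2\Lambda d_n$. Once $2e_n\le1$, an observation in $A$ fails to be counted in $\hat H_A([-L,L])$ only if $D_i=0$ or $|R_i|>L-1$. Hence (A.5) gives

$$1-\hat H_A([-L,L])\le2(d_n+1/n)+\Lambda/N_A.$$

The definition of $\ell_A$ implies $h\le1-\hat H_A([-L,L])+\sqrt{h\Lambda/N_A}+\Lambda/N_A$. The claim follows on using $\sqrt{h\Lambda/N_A}\le h/2+\Lambda/(2N_A)$.

Now let $H$ be admissible. Applying Lemma 2 to $(-\infty,y]$ and to $(y,\infty)$ shows that the distribution functions of $H$ and $H_0$ differ by at most $\eta$. Their means after censoring at $\pm L$ therefore differ by at most $2L\eta$. Both distributions put mass at most $h$ outside $[-L,L]$, so by Hölder's inequality censoring changes each mean by at most $Mh^{1-1/k}$. Hence

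$$\operatorname{length}(\hat J_n)\le4L\eta+4Mh^{1-1/k}.\qquad∎$$

### A.3 Proof of Theorem 2

Suppose that $Q$ belongs to the relevant class, and that the distributions of the sample under $P$ and $Q$ are within $1/4$ in total variation. An honest interval then contains both intercepts with $P$-probability at least $3/4-2\varepsilon$. It suffices to construct such a $Q$ whose intercept is far enough from $\theta_0$.

The constructions leave $\beta_0$, $\gamma_0$ and the distribution of $Z$ unchanged, so an observation is equivalent to $(Z,D,DR)$. If $k<\infty$, choose $\kappa\in(0,1/4]$ so that

$$(1+2\kappa)E|R|^k\le M^k,\qquad E|R|^k+\kappa M^k\le M^k.$$

*The bound involving $r_n$.* Represent $P$ by $D=1\{\xi\ge\pi(R,Z)\}$, where $\xi$ is uniform and independent of $(R,Z)$. Put $\bar c\equiv\min\{c,1\}$, so that $\bar c\ge c/2$. Define two probability distributions by

$$d\nu_\pm(y)\equiv\left[1\pm\left(1\{y>\theta_0\}-P[R>\theta_0]\right)\right]dH_0(y).$$

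They satisfy $\nu_\pm\le2H_0$, and their means are $\theta_0\pm E|U|/2$.

Mark an individual if $\xi\le\bar c(R)$ and an independent coin with success probability $\kappa$ succeeds. For a marked individual, draw $R'\sim\nu_\pm$ and a uniform $\xi'$, independently of everything else. Put $D'=1\{\xi'\ge\pi(R',Z)\}$ and replace $(R,D)$ by $(R',DD')$. Call the resulting distributions $Q_\pm$.

The new outcome is independent of $Z$, and its distribution is at most $(1+2\kappa)H_0$. Thus $Q_\pm\in\mathcal M_k$.

If $P\in\mathcal M_k^*$, let $F_y$ be the distribution function of $V$ given $R=y$. Realize $V=F_R^{-1}(1-\xi)$ and $V'=F_{R'}^{-1}(1-\xi')$. Then $DD'=1\{W\ge\max(V,V')\}$, and the new pair of disturbances is independent of $Z$. Thus $Q_\pm\in\mathcal M_k^*$ as well.

The intercepts under $Q_+$ and $Q_-$ differ by $\kappa E[\bar c(R)]E|U|\ge\kappa r_nE|U|/2$. One of them is therefore at distance at least $\kappa r_nE|U|/4$ from $\theta_0$. Call the corresponding distribution $Q$.

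Let $P_z$, $Q_z$ and $P'_z$ be the conditional distributions, given $Z=z$, of $(D,DR)$ under $P$, of $(D,DR)$ under $Q$, and of $(D',D'R')$. Marking an unselected individual has no observable effect. Hence

$$Q_z=P_z-\mu_z+|\mu_z|P'_z,$$

where $\mu_z$ is the measure $\kappa(\bar c(y)-\pi(y,z))_+\,dH_0(y)$ on $\{D=1\}$ and $|\mu_z|$ is its total mass.

On $\{D=1\}$ the measure $P_z$ is $(1-\pi(y,z))\,dH_0(y)$. Since $(\bar c-\pi)_+\le\bar c(1-\pi)$,

$$\chi(z)\equiv\int\left(\frac{d\mu_z}{dP_z}\right)^2dP_z\le\kappa^2\int\bar c(y)\,(\bar c(y)-\pi(y,z))_+\,dH_0(y).$$

By (A.3), $E[\chi(Z)]\le\kappa^2/n$. Also $|\mu_z|^2\le\chi(z)$ by Jensen's inequality, and $P'_z\le2P_z$. The square of a difference of two nonnegative numbers is at most the sum of their squares, so

$$\int\left(\frac{dQ_z}{dP_z}-1\right)^2dP_z\le\chi(z)+2|\mu_z|^2\le3\chi(z).$$

The chi-squared divergence for one observation is thus at most $3\kappa^2/n$. For the whole sample, the total variation distance is at most $\frac12(e^{3\kappa^2}-1)^{1/2}<1/4$.

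*The bound involving $d_n$.* Let $P\in\mathcal M_k^*$. Write $V=F^{-1}(1-\xi)$, where $F$ is the marginal distribution function of $V$, $\xi$ is uniform, and $(R,\xi)$ is independent of $Z$. Then $D=1\{\xi\ge\bar\pi(Z)\}$.

Put $\delta=\min\{d_n,1\}$, so that $\delta\ge d_n/2$. Mark an individual if $\xi\le\delta$ and the coin succeeds. Replace the outcome of each marked individual by $\pm M\delta^{-1/k}$, and keep $V$. Both resulting distributions belong to $\mathcal M_k^*$. Their intercepts differ by $2\kappa M\delta^{1-1/k}$, so one of them is at distance at least $\kappa Md_n^{1-1/k}/2$ from $\theta_0$.

By (A.2), an individual is both marked and selected with probability $\kappa E[(\delta-\bar\pi(Z))_+]\le\kappa/n$. The observed sample therefore changes with probability at most $\kappa\le1/4$. ∎

### A.4 Proof of Theorem 3

The lower bound follows from Theorem 2. The upper bound uses a logarithmic transformation in the manner of Catoni (2012).

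With $\pi$, $c$ and $\lambda$ computed from $P$, put $\omega(y,z)\equiv(c(y)-\pi(y,z))_+/\lambda$. Under $P$, (A.1) and (A.3) give

$$E[\omega(y,Z)]=1,\qquad E[(1-D)\omega(R,Z)]\le r_n,\qquad E[\omega^2(R,Z)]\le nr_n^2.\tag{A.8}$$

Define

$$\bar\omega(y)\equiv\frac1n\sum_i\omega(y,Z_i),\qquad\omega_i(y)\equiv\frac{\omega(y,Z_i)}{\max\{1,\bar\omega(y)\}},\qquad\zeta_i\equiv D_i\omega_i(R_i).$$

With $\psi_\pm(y)\equiv(M\pm y)/(2M)$, set

$$L_\pm\equiv\frac1{n\lambda}\left\{\sum_i\log\left(1+\lambda\zeta_i\psi_\pm(R_i)\right)-\log\frac2\varepsilon\right\}.$$

The interval is $J\equiv[2ML_+-M,\;M-2ML_-]$, which uses only observed quantities.

*Coverage.* Consider any member of $\mathcal M_\infty$, and let $H$ be its distribution of $R$. Given the $Z_i$, the $R_i$ are iid from $H$, and $\sum_i\omega_i(y)\le n$ for every $y$. Since $D_i\le1$,

$$E\left[\prod_i(1+\lambda\zeta_i\psi_\pm(R_i))\,\Big|\,Z_1,\dots,Z_n\right]\le\exp\left(n\lambda\int\psi_\pm\,dH\right).$$

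By Markov's inequality, each of the two bounds $L_\pm\le\int\psi_\pm\,dH$ fails with probability at most $\varepsilon/2$. Thus $J$ is honest.

*Length.* The length is $2M(1-L_+-L_-)_+$. Using $\psi_++\psi_-=1$ and $\log(1+t)\ge t-t^2/2$ for $t\ge0$,

$$1-L_+-L_-\le\left[1-\frac1n\sum_i\omega_i(R_i)\right]+\frac1n\sum_i(1-D_i)\omega_i(R_i)+\frac\lambda{2n}\sum_i\zeta_i^2+2r_n\log\frac2\varepsilon.$$

Under $P$, (A.8) bounds the means of the second and third terms by $r_n$ and $r_n/2$.

Given the $Z_i$, the bracketed term has mean $\int(1-\bar\omega)_+\,dH_0$. The expectation of this quantity is at most $(E[\omega^2]/n)^{1/2}\le r_n$. The conditional variance of the bracketed term has expectation at most $E[\omega^2]/n\le r_n^2$. Its expected absolute value is therefore at most $2r_n$. Adding the four bounds and multiplying by $2M$ gives the result. ∎

### A.5 Proof of Theorem 4

Put $T\equiv\log n/(2+a)$ and $L\equiv T^{1/q}$. Fix $C<\infty$. Assumption 3, together with the homogeneity of $G$ and its uniform continuity on compact sets, gives

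$$\log g_0(x')=-G(x)+o(T),\qquad\log P[W\ge w]=-\tau w_+^q+o(T),\tag{A.9}$$

uniformly over $\|x\|\le CL$, $\|x'-x\|\le2$ and $w\le CL$.

*Upper bounds.* The set $\mathcal K\equiv\{G\le T\}$ is compact and lies in a square $[-CL,CL]^2$. For each $b\in(0,1/2)$ we have $g_0\le C_be^{-(1-b)G}$, and $e^{-bG}$ is integrable. Hence

$$P[(U,V)\notin\mathcal K]\le e^{-T+o(T)}.$$

Partition the $u$-axis into $O(L)$ intervals $I_j$ of length at most one that cover $[-CL,CL]$, together with two half-lines. Suppose that $I_j$ is bounded and that $\mathcal K$ contains a point whose first coordinate lies in the closure of $I_j$. Among such points choose $(u_j,w_j)$ with the largest second coordinate, and set $A_j=\{z:z^\top\gamma_0\ge w_j\}$. On the remaining pieces set $A_j=\mathbb R^l$. Let $A(y)=A_j$ when $y-\theta_0\in I_j$.

If $U\in I_j$, $Z\in A_j$ and $D=0$, then $(U,V)\notin\mathcal K$. Thus $B\le e^{-T+o(T)}$.

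On a piece of the first kind, $G_1(u_j)\le T$. Splitting according to whether $(U,V)\in\mathcal K$ and using (A.9) gives $P[U\in I_j]\le e^{-G_1(u_j)+o(T)}$. Therefore

$$\frac{P[U\in I_j]}{P[Z\in A_j]}\le\exp\left\{\tau(w_j)_+^q-G_1(u_j)+o(T)\right\}\le e^{aT+o(T)}.$$

The other pieces contribute at most one to $S$. Thus $S\le e^{aT+o(T)}$, and (11) gives $r_n\le e^{-T+o(T)}$.

Under any member of $\mathcal N$, the values of $B$ and $S$ for this rule are at most twice as large. The densities of $R$ are uniformly bounded over $\mathcal N$ and have uniformly exponential tails. Lemma 2 now gives the stated uniform rate for $\hat\theta_n$.

*Lower bounds.* Let $(u^*,v^*)$ attain (12). Since $a>0$, we have $v^*>0$. Let $v^\circ$ minimize $G(u^*,\cdot)$. The point $(u^*,v^\circ)$ is feasible in (12), so optimality of $(u^*,v^*)$ implies $v^\circ\le v^*$.

Put $(u_n,v_n)=L(u^*,v^*)$ and $t_n=P[W\ge v_n]$. By (A.9), uniformly over $u\in[u_n,u_n+1]$ and $v\in[v_n,v_n+1]$,

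$$g_0(u,v)\ge e^{-T-o(T)},\qquad\frac1{t_n}\int_{-\infty}^{v_n}g_0(u,v')\,dv'\ge e^{aT-o(T)}.\tag{A.10}$$

The second inequality is obtained by integrating over $[Lv^\circ-1,Lv^\circ]$ only.

For such $u$, apply (A.4) with $x=P[V>v_n\mid U=u]$ and $t=t_n$. Multiply by the density of $U$, integrate over $[u_n,u_n+1]$ and use (A.10). This gives

$$r_n\ge e^{-o(T)}\min\left\{e^{-T},\lambda e^{aT}\right\}.$$

Since $\lambda e^{aT}=e^{-2T}/r_n$, it follows that $r_n\ge e^{-T-o(T)}$.

Finally, let $\varphi$ be an infinitely differentiable probability density supported in $[0,1]$. With $\delta=n^{-\iota/2}e^{-T}$, define

$$\Delta(u,v)\equiv\delta\,\varphi'(u-u_n)\,\varphi(v-v_n).\tag{A.11}$$

By (A.10), this perturbation defines a member of $\mathcal N$ for large $n$. It changes the intercept by $-\delta$. It leaves the distribution of $V$, and hence $P[D=0\mid Z]$, unchanged.

Given $W=w$, the sub-density of $R-\theta_0$ on $\{D=1\}$ is $\int_{-\infty}^wg_0(u,v)\,dv$. The perturbation changes it by at most $C\delta$, and only where $w>v_n$ and $u\in[u_n,u_n+1]$. By (A.10), the chi-squared divergence for one observation is at most

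$$C\delta^2e^{-aT+o(T)}=n^{-1-\iota+o(1)}.$$

The total variation distance between the two sample distributions therefore tends to zero. Their intercepts differ by $\delta$, which exceeds $2n^{-1/(2+a)-\iota}$ for large $n$. The lower bound follows. ∎

### A.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Use (A.11) with

$$T=\frac{\alpha\log n}{2\alpha+1},\qquad v_n=\sqrt{2T},\qquad u_n=\rho v_n,\qquad\delta=n^{-\iota/2}e^{-T}.$$

Since $G(u_n,v_n)=T$, the perturbed distribution lies in $\mathcal N$ for large $n$. The variables $(D_i,Z_i)_{i\le n}$ have the same distribution with and without the perturbation. Condition on them.

Let $N$ be the number of observations with $W_i>v_n$. Then $E[N]\le ne^{-T/\alpha}=e^{2T}$, so $N\le\delta^{-2}$ with probability tending to one. The conditional mean of a selected $R_i$ changes by at most $2\delta\,1\{W_i>v_n\}$.

The conditional variances of the selected $R_i$ are bounded away from zero, and their fourth central moments are bounded, uniformly in $W_i$. Under $g_0$ this holds because $U$ is the sum of $\rho V$ and an independent $N(0,1-\rho^2)$ variable, and a truncated standard normal is log-concave with variance at most one. Under the perturbation it holds because the conditional densities change by a factor between $1/2$ and $3/2$.

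Put $\|b\|^2=\sum_iD_ib_i^2$. If $\|b\|>\delta/4$, the conditional standard deviation of the estimator is at least a constant multiple of $\delta$ under both distributions.

If instead $\|b\|\le\delta/4$ and $N\le\delta^{-2}$, its two conditional means differ by at most $2\delta\sqrt N\|b\|\le\delta/2$. The two intercepts differ by $\delta$, so one of the conditional biases is at least $\delta/4$ in absolute value.

In either case the conditional mean squared error is at least $c\delta^2$ under one of the two distributions. By the moment bounds above, the conditional fourth moment of the error is at most a constant times the square of its second moment. The Paley–Zygmund inequality shows that the error exceeds $c'\delta$ with conditional probability bounded away from zero. Adding over the two distributions and averaging over $(D_i,Z_i)_{i\le n}$ completes the proof. ∎

*Proof of Proposition 2.* Let $R$ be uniform on $[0,1]$ and let $W/\alpha$ be standard logistic. Under $P_0$, let $V$ be standard logistic and independent of $R$. As in Section 4, $r_n(P_0)\asymp n^{-\alpha/(2\alpha+1)}$. By Theorem 2, for a suitable $c$ the event

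$$\mathcal L\equiv\left\{\operatorname{length}(J)\ge cn^{-\alpha/(2\alpha+1)}\right\}$$

has $P_0$-probability at least $1/2$.

Divide $[0,1]$ into $N=8n^2$ equal cells. For $\mathbf v\in\mathbb R^N$, let $P_{\mathbf v}$ set $V=v_j$ when $R$ lies in cell $j$. Using the set $\{z:z^\top\gamma_0\ge v_j\}$ on that cell gives $B=0$ in (11). Hence

$$nr_n^2(P_{\mathbf v})\le S(\mathbf v)\equiv\frac1N\sum_j\left(1+e^{v_j/\alpha}\right).$$

Now draw the $v_j$ independently from the standard logistic distribution. The resulting sample can be coupled to one from $P_0$ unless two of the $R_i$ share a cell, which has probability at most $1/16$. The average of $P_{\mathbf v}[\mathcal L]$ over $\mathbf v$ is therefore at least $7/16$.

Since $\alpha>1$, the mean $\bar S$ of $S(\mathbf v)$ is finite and does not depend on $n$. By Markov's inequality, $S(\mathbf v)>8\bar S$ with probability at most $1/8$. Some $\mathbf v$ thus has both $S(\mathbf v)\le8\bar S$ and $P_{\mathbf v}[\mathcal L]\ge1/4$. ∎
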